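\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}.\ }
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\title{\bf The limiting breakdown point of Tukey's halfspace median for every distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\sc Summary}\end{center}

The finite sample breakdown point of Tukey's halfspace median is known to tend to $1/3$ when the sampled distribution is halfspace symmetric and smooth at its center. We remove both hypotheses. For \emph{every} distribution on $\R^d$, $d\ge2$, the breakdown point converges almost surely, and we identify the limit by a variational formula. When $d\ge3$, the limit is below, equal to or above $1/3$ according as the maximal depth is below, equal to or above $1/2$. Halfspace symmetry is therefore \emph{necessary} for the classical value. We also show that the known formula for data in general position fails for tied data, even in the limit, and we find the largest factor by which it can fail.

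\section{Introduction}

Let $\mu$ be a nonzero finite Borel measure on $\R^d$, and write $H(x,v)=\{z: v^\top z\ge v^\top x\}$. The halfspace depth of \cite{Tuk} and its maximal value are
\[
D(x,\mu)=\inf_{v\in\Sp^{d-1}}\mu(H(x,v)),\qquad \lambda^*(\mu)=\max_{x\in\R^d}D(x,\mu),
\]
where $\Sp^{d-1}$ is the unit sphere. We take $d\ge 2$ throughout. A data set $\X^n=\{X_1,\dots,X_n\}$ may contain repeated points. We identify it with its counting measure $nF_n$, where $F_n$ is the empirical distribution. Its deepest points form a compact convex set $\M(\X^n)$ inside the convex hull of the data. \emph{Tukey's halfspace median} (\emph{HM}), denoted $T^*(\X^n)$, is the centroid of this set, taken within its affine hull.

The robustness of \emph{HM} is usually measured by the number of outliers needed to carry it away. Let $m^*(\X^n)$ be the least $m\ge1$ for which $T^*(\X^n\cup\Y^m)$ is unbounded as $\Y^m$ ranges over all data sets of size $m$. The finite sample addition breakdown point is
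\[
\varepsilon(T^*,\X^n)=\frac{m^*(\X^n)}{n+m^*(\X^n)} .
\]
How does it behave when $\X^n$ is a large random sample from a distribution $F$?

\cite{DG} gave the lower bound $m^*(\X^n)\ge\lambda^*(\X^n)$ and found the limit $1/3$ for absolutely continuous, centrally symmetric $F$; see \cite{CT} for the maximum bias. \cite{LLZ} obtained the limit $1/3$ for samples of affine dimension $d$ under two weaker hypotheses. The first is that $F$ is \emph{halfspace symmetric}, meaning that $D(\theta,F)\ge1/2$ for some point $\theta$, called a center \citep{ZS}. The second is that every hyperplane through $\theta$ is $F$-null. Their Remark 2 suggests that an exact limit requires both.

For data in general position, \cite{LZW} gave the formula $m^*(\X^n)=\Lambda(\X^n)$, where
\[
\Lambda(\mu)=\inf_{u\in\Sp^{d-1}}\lambda^*(\mu_u)
\]
and $\mu_u$ is the orthogonal projection of $\mu$ on $u^\perp$. With the uniform law of large numbers, this yields the limit when \emph{all} hyperplanes are $F$-null. Later work concerns worst cases over classes of distributions \citep{ZJS} and lower bounds in metric spaces \citep{DL,LP}. To our knowledge, it has not been shown that a limit exists for general $F$, and the distributions with limit $1/3$ have not been determined.

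We settle both questions. Our results are as follows.
\begin{enumerate}
\item[(a)] For every $F$, $\varepsilon(T^*,\X^n)\to\beta(F)/(1+\beta(F))$ almost surely. Here $\beta(F)$ is the infimum of the masses whose addition to $F$ can make arbitrarily remote points deepest up to a vanishing error (Theorem 1).
\item[(b)] We always have $\frac{d}{2(d-1)}\Lambda(F)\le\beta(F)\le\Lambda(F)$, and both bounds are attained in every dimension. For the uniform distribution on the vertices of a tetrahedron the limit is $3/11$, whereas the general position formula would give $1/3$. The two agree if $d=2$, if $F$ is halfspace symmetric, or if all hyperplanes are null, and in these cases the error is of order at most $\sqrt{d/n}$ (Theorem 2).
\item[(c)] For $d\ge3$ and every $F$, the limit is at least $1/3$ if and only if $F$ is halfspace symmetric. It equals $1/3$ if and only if $\lambda^*(F)=1/2$ (Theorem 3).
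\end{enumerate}

The difficulty in (a) comes from ties. When $F$ charges hyperplanes, the cheapest contamination may only make a remote point exactly as deep as the central ones. Sampling error destroys such an equality, so uniform convergence of the depth is not enough. We show that the tie can be restored with $o(n)$ further outliers. For (c) we classify the distributions all of whose projections are halfspace symmetric.

Section 2 introduces $\beta(F)$ and bounds it by means of covers of $\R^d$ by halfspaces. Section 3 contains the classification. The three theorems are proved in Section 4, and Section 5 has some closing comments.

\section{Halfspace covers and the breakdown mass}

We begin by expressing $\lambda^*$ and $\Lambda$ in a common form. Note that $D(x,\mu)$ is the infimum of $\mu(H)$ over all closed halfspaces containing $x$, and also over all open ones. In particular $D(\cdot,\mu)$ is upper semicontinuous and vanishes at infinity, so its maximum is attained.

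A \emph{cover} is a finite family of open halfspaces whose union is $\R^d$. It is \emph{irreducible} if no proper subfamily is a cover, and \emph{simplicial} if it is irreducible and has $d+1$ members.

\head{Lemma 1} The members of an irreducible cover $H_1,\dots,H_s$ can be written as $H_i=\{g_i>0\}$, where the $g_i$ are linearly independent affine functions with $\sum_i g_i=1$. Consequently $s\le d+1$, and $(g_1,\dots,g_s)$ maps $\R^d$ onto $\{t\in\R^s:\sum_it_i=1\}$.

\head{Proof} Write $H_i=\{g_i>0\}$ with $g_i$ affine. The inequalities $g_i\le0$ have no common solution, so Farkas' lemma gives $a_i\ge0$ with $\sum a_ig_i=1$. Irreducibility forces all $a_i>0$, and we rescale so that $a_i=1$. A linear dependence could be normalized as $\sum c_ig_i=0$ with $\max c_i=1$. Then $\sum(1-c_i)g_i=1$ would exhibit a proper subcover. Finally, if the image were a proper affine subspace of $\{\sum t_i=1\}$, it would lie in a proper linear subspace of $\R^s$, contrary to independence. \eop

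Part (i) of the next lemma is a form of the ray basis theorem; see \cite{DG}, \cite{RR} and, for general measures, \cite{LN}.

\head{Lemma 2} Let $\mu$ be a nonzero finite measure.
\begin{enumerate}
\item[(i)] $\lambda^*(\mu)$ is the infimum of $\max_i\mu(H_i)$ over covers with at most $d+1$ members.
\item[(ii)] $\Lambda(\mu)$ is the same infimum over covers with at most $d$ members.
\item[(iii)] Every cover $H_0,\dots,H_d$ satisfies
$\Lambda(\mu)\le\max\{\mu(H_0)+\mu(H_1),\mu(H_2),\dots,\mu(H_d)\}$.
\end{enumerate}
In particular, $\lambda^*(\mu)\le\Lambda(\mu)\le2\lambda^*(\mu)$.

\head{Proof} (i) Every cover has $\max_i\mu(H_i)\ge\lambda^*(\mu)$. Let $t>\lambda^*(\mu)$. Each point lies in an open halfspace of mass less than $t$. The complement of a large closed cube is covered by $2d$ such halfspaces, and the cube by finitely many. An irreducible subcover has at most $d+1$ members. This argument is also valid in dimension one.

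(ii) For an irreducible cover with at most $d$ members, the gradients of the $g_i$ sum to zero, so they are all orthogonal to some unit vector $u$. The cover is thus the preimage of a cover of $u^\perp$. Conversely, every cover of $u^\perp$ lifts to $\R^d$. Now apply (i) to each $\mu_u$.

(iii) If the cover is reducible, use (ii). Otherwise $g_0+g_1$ is nonconstant by Lemma 1. The halfspace $\{g_0+g_1>0\}$ lies in $H_0\cup H_1$ and forms a cover with $H_2,\dots,H_d$, so (ii) applies again. \eop

Let $F$ be a probability distribution. Call $b\ge0$ \emph{admissible} if there are Borel measures $Q_j$ of total mass at most $b$, and points $y_j$, such that
\begin{equation}\label{adm}
\|y_j\|\to\infty\qquad\text{and}\qquad \lambda^*(F+Q_j)-D(y_j,F+Q_j)\to0 .
\end{equation}
The \textbf{\emph{breakdown mass}} of $F$ is
\[
\beta(F)=\inf\{b: b\text{ is admissible}\}.
\]
It is affine invariant. A unit mass at $y_j$ shows that $\beta(F)\le1$. The open halfspace $G_j=\{x:y_j^\top x>\|y_j\|^2/2\}$ contains $y_j$, so
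\begin{equation}\label{far}
D(y_j,F+Q_j)\le Q_j(G_j)+F(G_j),\qquad\text{where } F(G_j)\to0 .
\end{equation}

Given a simplicial cover $H_i=\{g_i>0\}$, $0\le i\le d$, we define the \emph{gap} of a point $y$ to be
\[
S=\bigcup_{i=0}^d\{x\ne y:\ 0<g_i(x)\le g_i(y)\}.
\]
The following lemma shows that a contamination cheaper than $\Lambda(F)$ comes with a nearly empty gap.

\head{Lemma 3} Let $b<\Lambda(F)$ be admissible. Then there are $Q_j,y_j$ as in \eqref{adm}, simplicial covers $H_{j0},\dots,H_{jd}$, and numbers $\eta_j>0$ with $\sum_j\eta_j<\infty$, such that
\[
\limsup_j k_j\le b,\qquad \max_i\mu_j(H_{ji})\le k_j+\eta_j,\qquad \mu_j(S_j)\le2(d+1)\eta_j .
\]
Here $\mu_j=F+Q_j$, $k_j=D(y_j,\mu_j)$, and $S_j$ is the gap of $y_j$ for the $j$th cover.

\head{Proof} The first inequality follows from \eqref{far}. By \eqref{adm} and Lemma 2(i), there are covers with at most $d+1$ members satisfying the second, with $\eta_j\to0$. Pass to a subsequence on which $\sum\eta_j<\infty$ and $k_j+\eta_j<\Lambda(F)$. The covers are then simplicial, by Lemma 2(ii).

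For the third inequality, drop the index $j$ and fix $i$ with $g_i(y)>0$; other indices contribute nothing to the gap. Put
\[
A=\{g_i>g_i(y)\}\cup\{y\},\qquad B=H_i\setminus A,\qquad E=\{g_i=g_i(y)\}\setminus\{y\}\subset B .
\]
By Fubini's theorem there is a unit vector $w$ with $\mu\{x\ne y:w^\top(x-y)=0\}=0$. Let $v$ be the gradient of $g_i$. The two halfspaces $H(y,v\pm tw)$ each have mass at least $k$, and the sum of their masses tends to $2\mu(A)+\mu(E)$ as $t\downarrow0$. Hence $2\mu(A)+\mu(B)\ge2k$. Since $\mu(A)+\mu(B)\le k+\eta$, we get $\mu(B)\le2\eta$. The gap is the union of at most $d+1$ such sets $B$. \eop

Write $\omega(F)$ for the supremum of $F(\Pi)$ over all hyperplanes $\Pi$.

\head{Lemma 4} Every distribution $F$ satisfies
\[
\beta(F)\ge\max\Big\{\lambda^*(F),\ \ \Lambda(F)-\omega(F),\ \ \frac{d}{2(d-1)}\Lambda(F)\Big\}.
\]

\head{Proof} Let $b$ be admissible. By \eqref{adm} and \eqref{far}, $\lambda^*(F)\le\lambda^*(F+Q_j)\le b+o(1)$; this is the argument of \cite{DG}. For the other two bounds we may assume $b<\Lambda(F)$ and use Lemma 3.

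(\textbf{I}) We show that $\Lambda(F)\le b+\omega(F)$. Lemma 2(iii) gives, for every $i$,
\[
0<\Lambda(F)-b\le\liminf_jF(H_{ji})\le\limsup_jF(H_{ji})\le b<1 .
\]
Write $H_{ji}=\{x:v_{ji}^\top x>t_{ji}\}$ with $\|v_{ji}\|=1$. The display shows that the $t_{ji}$ are bounded. Along a subsequence, $v_{ji}\to v_i$, $t_{ji}\to t_i$ and $y_j/\|y_j\|\to u$.

If $v_i^\top u>0$, then $v_{ji}^\top y_j\to\infty$ and so $F(S_j)\ge F(H_{ji})-o(1)$. This contradicts $F(S_j)\to0$. Thus $v_i^\top u\le0$ for all $i$.

The closed halfspaces $\{v_i^\top x\ge t_i\}$ cover $\R^d$. Those with $v_i^\top u=0$ already do so, because for any $x$ the point $x+su$ leaves all the others as $s\to\infty$. By Fatou's lemma each has mass at most $b+\omega(F)$. Hence $\Lambda(F)\le\lambda^*(F_u)\le b+\omega(F)$.

(\textbf{II}) We show that $\Lambda(F)\le2(d-1)b/d$. Fix a large $j$ and drop it from the notation. The $g_i$ form a basis of the affine functions, so the halfspace in \eqref{far} is $G=\{\phi>0\}$ with $\phi=\sum c_ig_i$. For every index $l$,
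\begin{equation}\label{phi}
\phi=c_l+\sum_{i\ne l}(c_i-c_l)g_i .
\end{equation}
Suppose that all $c_i>0$, and let $c_l$ be the largest. By \eqref{phi}, $G$ and the $H_i$ with $i\ne l$ form a cover. Lemma 2(iii) then gives $\Lambda(F)\le F(G)+k+\eta$, which is false for large $j$.

So the smallest coefficient, now called $c_l$, is nonpositive, and \eqref{phi} gives $G\subset\bigcup_{i\ne l}H_i$. Using \eqref{far}, we obtain
\[
\sum_{i\ne l}F(H_i)\le d(k+\eta)-Q(G)\le(d-1)k+d\eta+F(G)\le(d-1)b+o(1).
\]
The two smallest of these $d$ terms sum to at most $2(d-1)b/d+o(1)$. Every $F(H_i)$ is at most $b+o(1)$, and $2(d-1)/d\ge1$. Lemma 2(iii) finishes the proof. \eop

One might expect that $\beta(F)=\Lambda(F)$ always. This is false for every $d\ge3$, and the last constant in Lemma 4 is optimal. (Ties at a tetrahedron were also exploited by \citealp{ZJS}, in a contamination model that allows deletion of mass.)

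\head{Counterexample} Let $e$ be the last coordinate vector. Take affinely independent points $a_1,\dots,a_d\in e^\perp$ with sum zero, and put $a_0=-e$. Let $F$ be uniform on $a_0,\dots,a_d$. We claim that
\begin{equation}\label{simplex}
\Lambda(F)=\frac2{d+1},\qquad \beta(F)=\frac d{d^2-1}.
\end{equation}
For $t>0$ put $y=te$ and $z_i=a_i+d\,t\,e$ for $1\le i\le d$. Let $\Z$ consist of $d-1$ copies of each of $a_0,\dots,a_d$ and one copy of each $z_i$.

We have $z_i-y=\sum_{l\ne0,i}(y-a_l)$. So a halfspace $H(y,v)$ contains $z_i$ whenever it misses all $a_l$ with $l\ne0,i$. According as it contains none, one, or at least two of $a_1,\dots,a_d$, it therefore contains at least $d$, $(d-1)+1$, or $2(d-1)$ points of $\Z$. Hence $D(y,\Z)\ge d$.

Let $h_1,\dots,h_d$ be the affine functions, constant in direction $e$, with $h_i(a_l)=\mathbf 1\{i=l\}$ for $1\le l\le d$. They sum to $1$, and $h_i(a_0)=1/d$. For $\delta>0$ the halfspaces
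\[
\{x:e^\top x<0\},\qquad \{x:h_i(x)-1/d+\delta(e^\top x+1/2)>0\},\quad 1\le i\le d,
\]
form a cover. The first contains only the copies of $a_0$. For small $\delta$, the one indexed by $i$ contains only $z_i$ and the copies of $a_i$. So $\lambda^*(\Z)\le d$, and $y$ is a deepest point of $\Z$ for every $t$.

Dividing by $d^2-1$ gives $\beta(F)\le d/(d^2-1)$. In a cover with at most $d$ members some member contains two of the $a_i$, so $\Lambda(F)\ge2/(d+1)$. By Lemma 4 both inequalities are equalities.

\section{Halfspace symmetry of projections}

The inequality $\Lambda(F)\ge1/2$ says that every projection $F_u$ is halfspace symmetric. In this section we show that, for $d\ge3$, it forces $F$ to be halfspace symmetric, with a single exception. Most of the work is in $\R^3$.

For a distribution on $\R^3$, call a plane \emph{median} if both of its open sides have mass at most $1/2$. Call it \emph{rigid} if it is median and no other plane parallel to it is. If two distinct parallel planes are median, then the open slab between them is null, and the open side of each that contains the other has mass exactly $1/2$. An \emph{axis} is a line such that all planes containing it are median.

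\head{Lemma 5} Let $\ell$ be an axis of a distribution $F$ on $\R^3$.
\begin{enumerate}
\item[(i)] A non-rigid plane containing $\ell$ has no mass outside $\ell$.
\item[(ii)] For $F$-almost every $x\notin\ell$, the plane spanned by $\ell$ and $x$ is rigid.
\end{enumerate}

\head{Proof} Use polar coordinates $\rho>0$ and $\alpha$ around $\ell$. Suppose that the plane containing the half-plane $\{\alpha=\alpha_0\}$ is not rigid. Reversing the orientation if necessary, we may assume that a second median plane lies in $\{\alpha_0<\alpha<\alpha_0+\pi\}$. This open halfspace has mass $1/2$. If $F\{\alpha=\alpha_0\}>0$, then $\{\alpha_0-t<\alpha<\alpha_0+\pi-t\}$ has mass greater than $1/2$ for small $t>0$. That is impossible for an axis, which proves (i).

For a positive integer $R$, define a measure on the circle by $\nu_R(B)=F\{0<\rho\le R,\ \alpha\in B\}$. The null slab between the two median planes contains $\{0<\rho\le R,\ \alpha_0<\alpha<\alpha_0+t\}$ for small $t$. So $\alpha_0$ is an endpoint of a $\nu_R$-null open arc. It therefore lies outside the support of $\nu_R$, or it is one of the countably many endpoints of the components of the complement of that support. By (i) it is not an atom of $\nu_R$. The set of all such $\alpha_0$ is thus $\nu_R$-null for every $R$, which proves (ii). \eop

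\head{Lemma 6} Let $d\ge3$ and $\Lambda(F)\ge1/2$. Then either $F$ is halfspace symmetric, or $d=3$ and $F$ is uniform on four affinely independent points.

\head{Proof} If $F$ is carried by a hyperplane with normal $u$, it is a translate of $F_u$ and hence halfspace symmetric. Assume from now on that no hyperplane carries $F$.

(\textbf{I}) \emph{The case $d\ge4$.} The projection of $F$ on any subspace of dimension two or three has a center. For a two-dimensional subspace $V$ the center $\theta_V$ is unique, as observed by \cite{ZS}. Indeed, with two centers, every open strip bounded by parallel lines through them would be null, and the projection would be carried by the line joining them.

For $v\ne0$, put $f(v)=v^\top\theta_V$, where $V$ is any two-dimensional subspace containing $v$, and put $f(0)=0$. Two choices $V,V'$ lie in a three-dimensional subspace, and a center there projects to both $\theta_V$ and $\theta_{V'}$. So $f$ is well defined. It is linear on each $V$, hence $f(v)=v^\top\theta$ for some $\theta$. This $\theta$ is a center of $F$.

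(\textbf{II}) \emph{Let $d=3$ and suppose that $F$ has no center. We show that the line through any two points of the support is an axis.}

By hypothesis there is an axis in every direction. A rigid plane contains every axis parallel to it, since the parallel plane through that axis is median. It follows that two nonparallel rigid planes meet in an axis.

Call a point $\theta$ a \emph{node} if two distinct axes pass through it. We claim that a node is joined by an axis to every other point of the support. Let the axes $\ell,\ell'$ through $\theta$ span the plane $\Pi$. By Lemma 5(ii), for almost every $x\notin\Pi$ the planes spanned by $x$ with $\ell$ and with $\ell'$ are rigid. They are distinct, so the line $\theta x$ is an axis. As $F(\Pi)<1$, this provides a third axis through $\theta$, not in $\Pi$. Apply the same argument to all three pairs of these axes. Their planes have only $\theta$ in common, so $\theta x$ is an axis for almost every $x\ne\theta$. By Fatou's lemma a limit of axes through $\theta$ is an axis, and the claim follows.

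By Lemma 5(ii) there is a rigid plane $\Pi_0$. It contains an axis in each of its directions. Take two that cross, at $\theta$ say. If all lines of $\Pi_0$ through $\theta$ were axes, every plane through $\theta$ would be median and $\theta$ would be a center. So $\Pi_0$ contains an axis in a third direction that misses $\theta$. We obtain three noncollinear nodes. By the claim every support point is a node, and the claim applied once more gives the assertion of (\textbf{II}).

(\textbf{III}) \emph{Identification of $F$.} Let $a_1,\dots,a_4$ be affinely independent support points, with barycentric coordinates $h_1,\dots,h_4$. The parallel planes $\{h_1+h_2=1\}$ and $\{h_1+h_2=0\}$ contain the axes $a_1a_2$ and $a_3a_4$, so both are median. By Lemma 5(i) and the remark on slabs, for every labelling of the four points,
\begin{enumerate}
\item[(\textbf{p1})] no support point has $0<h_1+h_2<1$;
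\item[(\textbf{p2})] an atom with $h_1+h_2=0$ has $h_1=h_2=0$.
\end{enumerate}

Suppose that $a\ne a_1$ is a support point very close to $a_1$. By (\textbf{p1}), $h_1(a)+h_i(a)\ge1$ for $i=2,3,4$. Summing gives $h_1(a)\ge1$, and equality would force $a=a_1$. So $a$ is strictly farther than $a_1$ from the plane $a_2a_3a_4$. But for $a$ close enough to $a_1$ the same argument applies with $a$ and $a_1$ exchanged, a contradiction. Any support point can serve as $a_1$. Hence all support points are isolated, and so they are atoms.

Suppose that there is a fifth support point $a_5$. Take a nontrivial relation $\sum c_ia_i=0$ with $\sum c_i=0$. At least three $c_i$ are nonzero, as the points are distinct. For every labelling of the five points,
\begin{equation}\label{pairs}
(c_1+c_2)(c_3+c_4)\le0 .
\end{equation}
This is clear if $c_5=0$. Otherwise $a_1,\dots,a_4$ are affinely independent, $h_i(a_5)=-c_i/c_5$, and \eqref{pairs} is (\textbf{p1}).

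If $c_1+c_2=0$, we may relabel the other three points so that $c_5\ne0$, and (\textbf{p2}) gives $c_1=c_2=0$. So at most one pair of coefficients has sum zero. If there is one, label it $\{1,3\}$. The five numbers
\[
c_1+c_2,\quad c_3+c_4,\quad c_5+c_1,\quad c_2+c_3,\quad c_4+c_5
\]
are then nonzero. By \eqref{pairs} their signs alternate around a cycle of length five, which is impossible.

The support therefore consists of four points. The median planes above show that each pair of them has mass $1/2$, so each has mass $1/4$. \eop

\section{The limit of the breakdown point}

We use two standard results. First, if $K\subset\R^d$ is compact and convex with centroid $c$, then
\begin{equation}\label{centroid}
c-(y-c)/d\in K\qquad\text{for all }y\in K
\end{equation}
\citep[\S34]{BF}. Second, let $\Delta_n=\sup_H|F_n(H)-F(H)|$, the supremum being over all open or closed halfspaces. For i.i.d.\ sampling from any $F$,
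\begin{equation}\label{vc}
\Delta_n\to0\ \text{ almost surely},\qquad E\Delta_n\le C_0\sqrt{d/n},
\end{equation}
with an absolute constant $C_0$ (\citealp{Pol}, Chapter II; \citealp{DevL}, Chapters 3--4). Each of $D(x,\cdot)$, $\lambda^*$ and $\Lambda$ changes by at most $\Delta_n$ when $F$ is replaced by $F_n$. The same holds for $F+Q$ and $F_n+Q$.

Part (i) of the next lemma is Lemma 4 of \cite{LLZ} when the data have affine dimension $d$. Covers give a short proof for all data. Part (ii) shows that averaging over the median region cannot delay breakdown.

\head{Lemma 7} Let $\X^n$ be any data set.
\begin{enumerate}
\item[(i)] $m^*(\X^n)\le\Lambda(\X^n)$.
\item[(ii)] If the union of $\M(\X^n\cup\Y^m)$ over all $\Y^m$ is unbounded, then $m^*(\X^n)\le m$.
\end{enumerate}

\head{Proof} (i) Put $\kappa=\Lambda(\X^n)$. Counts are integers, so Lemma 2(ii) gives an irreducible cover $H_1,\dots,H_s$ with $s\le d$ and at most $\kappa$ data points in each member. By Lemma 1, the set $\{g_1=\dots=g_s=1/s\}$ contains a line, with direction $u$ say. Add $\kappa$ copies of a point $y$ of this line. Then $y$ has depth at least $\kappa$.

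Given $x\ne y$, choose $i$ with $g_i(x)\ge1/s$ and put
\[
f(z)=g_i(z)-g_i(x)+\delta(x-y)^\top(z-x).
\]
For small $\delta>0$, $f$ vanishes at $x$ and is negative at $y$ and at all data points outside $H_i$. So $x$ has depth at most $\kappa$, and $y$ is deepest. Let $c$ be the centroid of the median region. For large $u^\top y$, \eqref{centroid} gives $(d+1)u^\top c\ge u^\top y+d\min_lu^\top X_l$. Now let $u^\top y\to\infty$.

(ii) Suppose that $m<m^*(\X^n)$, so that the centroids $c$ stay bounded. Let $y$ be a very remote deepest point. By \eqref{centroid}, $c-(y-c)/d$ is also deepest. These two points lie in disjoint closed halfspaces that miss $\X^n$. Each halfspace contains at least $\lambda^*(\X^n\cup\Y^m)\ge\lambda^*(\X^n)$ points of $\Y^m$. Hence $m\ge2\lambda^*(\X^n)\ge\Lambda(\X^n)\ge m^*(\X^n)$, a contradiction. \eop

The next lemma is the main step. It turns an approximate tie into an exact one, at a cost that depends on neither the data nor the shape of the cover.

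\head{Lemma 8} Let $H_0,\dots,H_d$ be a simplicial cover, let $y\in\R^d$, and let $\Z$ be a data set with no point in the gap of $y$. Suppose that $\max_i\Z(H_i)\le D(y,\Z)+r$ for an integer $r\ge0$. Then $y$ can be made a deepest point by adding at most $(d^2+2d+2)r$ points to $\Z$.

\head{Proof} Put $k=D(y,\Z)$, and let $v_i$ be the inner unit normal of $H_i$. By Lemma 1 there are points $p_0,\dots,p_d$ with $g_i(p_l)=\mathbf 1\{i=l\}$. Move the origin so that $\sum p_l=0$. Then, for some constants $\gamma_i>0$,
\begin{equation}\label{vp}
v_i^\top p_l=\gamma_i\Big(\mathbf 1\{i=l\}-\frac1{d+1}\Big).
\end{equation}
Say that a vector $w$ has \emph{type $i$} if $v_i^\top w>0$ and $v_l^\top w<0$ for all $l\ne i$. Adding a point \emph{in direction $w$} means adding $y+Lw$, with $L>0$ so large that this point lies in $H_i$ and in no other member of the cover. It lies in $H(y,v)$ exactly when $v^\top w\ge0$. By \eqref{vp}, the vector $p_i$ has type $i$, and for every $\delta>0$ so do the vectors
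\[
w_{il}=(1+\delta)p_i-p_l,\qquad l\ne i .
\]

(\textbf{I}) Put $r_i=k+r-\Z(H_i)$ if $y\in H_i$, and $r_i=r$ otherwise. Then $0\le r_i\le r$. Add $r$ copies of $y$ and, for each $i$, add $r_i$ points in direction $p_i$. The resulting data set $\Z'$ satisfies
\begin{equation}\label{stage}
\Z'(H_i)\le k+2r,\qquad
\Z'(H(y,v))\ge\begin{cases}k+2r,&v\in U,\\ k+r,&v\notin U,\end{cases}
\end{equation}
for some open neighborhood $U$ of $\{v_0,\dots,v_d\}$ in $\Sp^{d-1}$.

Only the bound on $U$ needs comment. For $v$ near $v_i$, the halfspace $H(y,v)$ contains the $r$ new copies of $y$ and the $r_i$ points in direction $p_i$. If $y\notin H_i$, this suffices, as it also contains at least $k$ points of $\Z$. If $y\in H_i$, the gap is empty of data, so every point of $\Z$ in $H_i$ equals $y$ or satisfies $g_i>g_i(y)$. All these points lie in $H(y,v)$ for $v$ near $v_i$, and $\Z(H_i)+r+r_i=k+2r$.

(\textbf{II}) Let $N(v)$ be the number of ordered pairs $(i,l)$, $i\ne l$, with $v^\top w_{il}\ge0$. We claim that, for small $\delta$,
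\begin{equation}\label{gadget}
N(v)\ge d\ \text{ for }v\in U,\qquad N(v)\ge d+1\ \text{ for }v\notin U .
\end{equation}
By compactness, it is enough to prove this for all small $\delta$ and all $v$ near a given unit vector $v^0$.

The numbers $\alpha_i=(v^0)^\top p_i$ are not all equal. Every pair with $\alpha_i>\alpha_l$ is counted by $N(v)$ when $v$ is near $v^0$ and $\delta$ is small. These pairs correspond to the edges of a connected complete multipartite graph on $d+1$ vertices. Such a graph has at least $d+1$ edges unless it is a star, which has $d$. In the case of a star, $d$ of the $\alpha_i$ coincide, so $v^0=\pm v_s$ for some $s$.

If $v^0=v_s$, all nearby $v$ belong to $U$, and $d$ pairs suffice. If $v^0=-v_s$, choose distinct $i,l\ne s$. Then $\alpha_i=\alpha_l>0$ by \eqref{vp}, so for $v$ near $v^0$,
\[
v^\top(w_{il}+w_{li})=\delta\,v^\top(p_i+p_l)>0 .
\]
One further pair is therefore counted. This proves \eqref{gadget}.

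Now add $r$ points in each of the $d(d+1)$ directions $w_{il}$. Each $H_i$ gains $dr$ points, so by \eqref{stage} no point of $\R^d$ has depth above $k+(d+2)r$. By \eqref{stage} and \eqref{gadget}, $y$ has depth at least $k+(d+2)r$. In all we have added at most $r+(d+1)r+d(d+1)r$ points. \eop

We can now prove the main result.

\head{Theorem 1} Let $F$ be any probability distribution on $\R^d$, $d\ge2$, and let $X_1,X_2,\dots$ be i.i.d.\ with law $F$. Then
\[
\varepsilon(T^*,\X^n)\ \stackrel{\text{a.s.}}{\longrightarrow}\ \frac{\beta(F)}{1+\beta(F)}\qquad\text{as }n\to\infty .
\]
Moreover $\frac d{2(d-1)}\Lambda(F)\le\beta(F)\le\Lambda(F)$.

\head{Proof} Write $m_n^*=m^*(\X^n)$, and work on the event $\Delta_n\to0$. We prove that, almost surely,
\begin{equation}\label{goal}
\beta(F)\le\liminf_n\frac{m_n^*}n\le\limsup_n\frac{m_n^*}n\le\min\{\beta(F),\Lambda(F)\}.
\end{equation}
Together with Lemma 4, this gives all the assertions.

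(\textbf{I}) \emph{The lower bound.} Let $b>\liminf m_n^*/n$. For infinitely many $n$ there is a data set $\Y_n$ of size at most $nb$ such that $y_n=T^*(\X^n\cup\Y_n)$ has norm at least $n$. Put $Q_n=\Y_n/n$. The point $y_n$ is deepest for $F_n+Q_n$, so
\[
\lambda^*(F+Q_n)-D(y_n,F+Q_n)\le2\Delta_n\to0 .
\]
Thus $b$ is admissible.

(\textbf{II}) \emph{The upper bound.} By Lemma 7(i), $m_n^*/n\le\Lambda(F)+\Delta_n$. It remains to show that $\limsup m_n^*/n\le b$ almost surely for each admissible $b<\Lambda(F)$. If $\beta(F)<\Lambda(F)$, we then let $b$ decrease to $\beta(F)$ along a sequence.

Take the nonrandom objects given by Lemma 3. Since $\sum_jF(S_j)<\infty$, the Borel--Cantelli lemma shows that, almost surely, each $X_l$ lies in only finitely many $S_j$. Fix such an outcome. We now keep $n$ fixed and let $j$ grow. For all large $j$, the set $S_j$ contains no point of $\X^n$.

Let $Q_j'$ be the restriction of $Q_j$ to the complement of $S_j$, and let $q_j\le b<1$ be its mass. There is a data set $\Y_j$ of $\lfloor nq_j\rfloor$ points, none of them in $S_j$, with
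\[
\sup_H|\Y_j(H)-nQ_j'(H)|\le e_n:=C_0\sqrt{dn}+1 .
\]
If $nq_j<1$, the empty set will do. Otherwise, by \eqref{vc}, some realization of an i.i.d.\ sample from $Q_j'/q_j$ has these properties.

Put $\Z_j=\X^n\cup\Y_j$. For every halfspace $H$,
\[
|\Z_j(H)-n\mu_j(H)|\le n\Delta_n+e_n+2(d+1)n\eta_j .
\]
Consequently, for all large $j$,
\[
\max_i\Z_j(H_{ji})-D(y_j,\Z_j)\le2n\Delta_n+2e_n+(4d+5)n\eta_j\le r_n,
\]
where $r_n=\lceil2n\Delta_n+2e_n+1\rceil$. Also, $\Z_j$ has no point in the gap of $y_j$. By Lemma 8, $y_j$ becomes deepest after at most $nb+(d^2+2d+2)r_n$ points in total are added to $\X^n$.

This bound does not depend on $j$, so the same number of added points occurs for infinitely many $j$. As $\|y_j\|\to\infty$, Lemma 7(ii) gives
\[
m_n^*\le nb+(d^2+2d+2)r_n .
\]
This holds for every $n$, and $r_n/n\to0$. The proof of \eqref{goal} is complete. \eop

In three cases the limit has a simpler form and the convergence is uniform.

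\head{Theorem 2} Suppose that at least one of the following holds: (A1) $F$ is halfspace symmetric; (A2) every hyperplane is $F$-null; (A3) $d=2$. Then $\beta(F)=\Lambda(F)$ and, for every $n$,
\[
\Big|\varepsilon(T^*,\X^n)-\frac{\Lambda(F)}{1+\Lambda(F)}\Big|\le3\Delta_n ,
\]
where the right side has mean at most $3C_0\sqrt{d/n}$. Under (A1), with center $\theta$, we have $\beta(F)=\lambda^*(F)=D(\theta,F)$. In particular the limit is $1/3$ whenever $F$ has a center that is not an atom.

\head{Proof} The number $m^*(\X^n)/n$ is admissible for $F_n$. So Lemmas 4 and 7(i) give, for every data set,
\begin{equation}\label{finite}
\max\Big\{\lambda^*(F_n),\ \Lambda(F_n)-\omega(F_n),\ \frac d{2(d-1)}\Lambda(F_n)\Big\}\le\frac{m^*(\X^n)}n\le\Lambda(F_n).
\end{equation}

Assume (A1). Any open halfspace $\{v^\top x>t\}$ containing $\theta$ forms a cover with $\{v^\top x<v^\top\theta\}$, and the latter has mass at most $1/2\le D(\theta,F)$. By Lemma 2, $\Lambda(F)\le D(\theta,F)\le\lambda^*(F)\le\Lambda(F)$. So the first term in \eqref{finite} is at least $\Lambda(F)-\Delta_n$. If $\theta$ is not an atom, some hyperplane through it is null, and $D(\theta,F)=1/2$.

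Under (A2) we have $\omega(F_n)\le2\Delta_n$, so the second term is at least $\Lambda(F)-3\Delta_n$. Under (A3) the third term equals $\Lambda(F_n)$.

In each case $|m^*(\X^n)/n-\Lambda(F)|\le3\Delta_n$. The stated bound follows because $t\mapsto t/(1+t)$ is $1$-Lipschitz on $[0,\infty)$, and then $\beta(F)=\Lambda(F)$ by Theorem 1. \eop

Finally we determine when the classical value occurs.

\head{Theorem 3} Let $F$ be any probability distribution on $\R^d$, $d\ge3$. The almost sure limit of $\varepsilon(T^*,\X^n)$ is less than, equal to, or greater than $1/3$ according as $\lambda^*(F)$ is less than, equal to, or greater than $1/2$. In particular, if $F$ has no atoms, the limit is at most $1/3$, with equality if and only if $F$ is halfspace symmetric.

\head{Proof} By Theorem 1 we must compare $\beta(F)$ with $1/2$. If $\lambda^*(F)\ge1/2$, then $F$ is halfspace symmetric and $\beta(F)=\lambda^*(F)$ by Theorem 2. If $\lambda^*(F)<1/2$, Lemma 6 leaves two possibilities. In the first, $\Lambda(F)<1/2$, and so $\beta(F)<1/2$ by Theorem 1. In the second, $d=3$ and $F$ is uniform on the vertices of a tetrahedron, so $\beta(F)=3/8$ by \eqref{simplex} and affine invariance.

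If $F$ has no atoms, every point lies on a null hyperplane. Hence $\lambda^*(F)\le1/2$, with equality exactly when $F$ is halfspace symmetric. \eop

\head{Remark 1} Theorem 1 of \cite{LLZ} is contained in the last sentence of Theorem 2, since a center at which $F$ is smooth is not an atom. The limit under (A2) also follows from the formula of \cite{LZW}, which we have not used. The condition $d\ge3$ in Theorem 3 is needed. An atomless planar distribution charges only countably many lines, so some projection of it is atomless and $\Lambda(F)=1/2$. Its limit is $1/3$ whether or not it is symmetric.

\head{Remark 2} By \eqref{finite}, the formula $m^*(\X^n)=\Lambda(\X^n)$ holds for every bivariate data set. It fails in every higher dimension. For $d-1$ copies of each vertex of a simplex, the Counterexample, Lemma 7(ii) and \eqref{finite} give $m^*=d$, while $\Lambda=2(d-1)$. For random samples from the uniform distribution on these vertices, the limiting breakdown point is $d/(d^2+d-1)$, whereas the formula would give $2/(d+3)$. Thus the lower bound for $\beta(F)$ in Theorem 1 is attained, and Theorem 2 shows that the upper bound is attained too.

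\section{Concluding remarks}

The addition breakdown point of \emph{HM} has an almost sure limit with no assumption on the distribution or on the position of the data. Of the two hypotheses previously used to obtain the value $1/3$, smoothness can be reduced to the absence of an atom at the center. Halfspace symmetry is not needed for convergence, but in dimension three and higher it is exactly the condition for a limit of at least $1/3$.

Two questions remain for asymmetric distributions that charge hyperplanes in dimension $d\ge3$. For these, $\beta(F)$ is determined by \eqref{adm} and obeys the sharp bounds of Theorem 1, but we do not have a closed form in general. Our proof also gives no rate of convergence for them.

\end{document}
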